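\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\EX}{\mathbb E_{\mathbf X}}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nonparametric regression with an arbitrary error spectrum:\\ flat weights and fresh design points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a fully data-driven estimator of a regression function on an interval, for dependent errors and a design of unknown law. It is a weighted least-squares piecewise polynomial of degree $r$. The weights solve convex programs that involve only the design, and the partition is selected with a penalty proportional to its size, with an arbitrary positive constant.

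Call a design point fresh if it is uniform on the interval given the past. Suppose that $N\geq n^\delta$ of the $n$ points are fresh, at unknown times, the others being chosen in any non-anticipating way. Then, with high probability over the design, a function of H\"older regularity $s\leq r+1$ is estimated up to an additive constant with squared $\mathbb L^2$ risk $O(N^{-2s/(2s+1)})$. This holds for every stationary Gaussian error sequence and every linear process with a fourth moment, independent of the design. For heteroscedastic Gaussian errors with conditional covariances $O(k^{-\gamma})$, where $\gamma\in(0,1)$ is unknown, the same estimator recovers the whole function at the rate $N^{-2s/(2s+1)}+N^{-\gamma}$. These rates cannot be improved in general, and ordinary least squares can be polynomially slower whatever the penalty. We also characterize, for every design in the interval and up to an absolute constant, the minimax risk over Sobolev balls of order $s>1/2$ and all stationary errors of bounded variance.
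\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y_t=f^*(X_t)+\varepsilon_t\,,\qquad 1\leq t\leq n\,,
\end{equation}
where the pairs $(X_t,Y_t)$ are observed and $f^*$ is to be estimated on a compact interval $I$. The regularity of $f^*$, the law of the design $\mathbf X_n=(X_t)_{t\leq n}$ and the dependence of the errors are all unknown.

Caron Parte, Dedecker and Michel \cite{CDM26}, building on \cite{CDM21}, study penalized least squares in this model for conditionally Gaussian errors. When the covariances are $O(k^{-\gamma})$ at lag $k$, with $\gamma\in(0,1)$, they penalize a partition of size $m$ by a multiple of $(m/n)^\gamma$. For regularity $s$ this gives the rate $n^{-2s\gamma/(2s+\gamma)}$, which is optimal for equispaced designs \cite{HH90,Wang96}. They find this penalty too heavy for some random designs, and conjecture that the usual one is appropriate under a condition that couples the memory of the design with that of the errors. Since the user knows neither, they ask for a fully data-driven method, and propose one that is supported by simulations.

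We give such a method, with proofs, for all designs that contain enough fresh randomness. A design point is \emph{fresh} if it is uniform on $I$ given the past (Definition \ref{def:fresh}). Fresh points are usually hidden: they come from splitting a transition probability, and are not identified in the data. Their number $N_n$ is of order $n$ for the fractional Gaussian and Markov designs of \cite{CDM26}, however long their memory, when $I$ is a compact subinterval of $(0,1)$. It is of order $\sqrt n$ for a Gaussian random walk. Suppose that $N_n\geq n^\delta$ for some $\delta>0$, and that $s\leq r+1$, where $r$ is the degree of the polynomials. With high probability over the design, one estimator has the two following properties.

First, it estimates $f^*$ up to an additive constant at the rate
\[
N_n^{-2s/(2s+1)}
\]
for \emph{every} stationary Gaussian error sequence, and every linear process with a fourth moment, independent of the design (Corollary \ref{cor:stat}). The covariances need not tend to zero and the spectral measure may be singular. No condition links the memory of the errors to that of the design. The additive constant is not identifiable in this generality.

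Second, in the heteroscedastic long-memory model of \cite{CDM26}, where the covariance matrix may depend on the whole design, it estimates $f^*$ itself at the rate
\[
N_n^{-2s/(2s+1)}+N_n^{-\gamma}
\]
(Corollary \ref{cor:het}). When $N_n$ is of order $n$, this is minimax and polynomially faster than $n^{-2s\gamma/(2s+\gamma)}$. The estimator uses neither $s$, $\gamma$, $N_n$ nor the noise level, and its penalty constant needs no calibration.

These bounds cannot be obtained by a better choice of penalty alone: Proposition \ref{prop:ols} gives a design with $n/2$ fresh points for which ordinary least squares keeps the slow rate, even with the best partition chosen in hindsight. We change the contrast instead. A stationary sequence is a superposition of sinusoids, so we look for weights such that the weighted fit of every sinusoid is nearly constant. We then look for a second set of weights, such that the two fits of any two sinusoids are nearly orthogonal. This makes hold-out validation work even when the errors in one sample determine those in the other. Both searches are convex programs. The fresh points serve only to prove that the programs are feasible. Our oracle inequalities hold for any design for which they are feasible, in terms of an effective sample size $\widehat N$ computed from the design.

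The closest earlier results concern independent designs. Efromovich \cite{Efr99} and Yang \cite{Yang01} showed that dependence of the errors then affects only the estimation of the level of $f^*$. Kernel estimators with dependent designs are studied in \cite{MW04,KL11} under structural assumptions on both sequences, and in \cite{KMT07} for null recurrent designs. Adaptive estimators under weak dependence are given in \cite{BCV01,AJ17,BFP26}. The idea of reweighting the data by convex optimization, so as to imitate a hidden random subsample, comes from work on semi-random models \cite{CG18,KLLST23}. To our knowledge, the spectral constraints, the second set of weights and the resulting risk bounds are new.

All assumptions on the errors are conditional on the design, so feedback from the errors to the design is not treated. The results give no useful bound for the equispaced design, where no estimator is uniformly consistent over stationary errors (Proposition \ref{prop:lower}). We do not settle the conjecture of \cite{CDM26} for unweighted least squares. Our numerical constants are not optimized, and we report no simulations.

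Section \ref{sec:weights} defines fresh points and constructs the weights. Section \ref{sec:risk} contains the risk bounds. Section \ref{sec:opt} discusses their optimality and characterizes the minimax risk for an arbitrary design. The proofs are in the appendix.

\section{Weighted regression on an interval}\label{sec:weights}

\subsection{Statistical model and notation}

We take $n\geq3$ and, after an affine change of variable, $I=[0,1]$. The design may leave $I$. The function $f^*$ is bounded on $I$, and $\EX$ is the conditional expectation given $\mathbf X_n$. Let $\|\cdot\|$ be the norm of $\mathbb L^2(I,dx)$, and put
\[
g^\circ=g-\int_I g(x)\,dx\,,\qquad \|g\|_\circ=\|g^\circ\|=\min_c\|g-c\|\,.
\]

Fix an integer $r\geq0$. Let $S_j$ be the space of piecewise polynomials of degree at most $r$ on the partition of $I$ into $2^j$ equal cells, and let $S_j^\circ=\{g^\circ:g\in S_j\}$. Complex coefficients are allowed. With $d_j=(r+1)^22^j$, an expansion in Legendre polynomials gives
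\begin{equation}\label{sup}
\sup_I|g|^2\leq d_j\|g\|^2\qquad\text{for } g\in S_j\,.
\end{equation}
The approximation error is $b_j=\min_{g\in S_j}\sup_I|f^*-g|$. For $s\in(k,k+1]$, the class $\mathcal H_s(L)$ consists of the functions such that $|g^{(k)}(x)-g^{(k)}(y)|\leq L|x-y|^{s-k}$ on $I$. If $f^*\in\mathcal H_s(L)$ and $s\leq r+1$, Taylor's formula gives $b_j\leq L2^{-js}$.

A \emph{weight of size $N$}, for an integer $N\geq 1$, is a vector $w\in[0,1]^n$ such that $\sum_tw_t=N$ and $w_t=0$ whenever $X_t\notin I$. For $x,y\in\mathbb C^n$ we define the bilinear forms
\[
[x,y]_w=\frac1N\sum_{t=1}^nw_tx_ty_t\,,\qquad \langle x,y\rangle_w=[x,y]_w-[1,x]_w[1,y]_w\,,
\]
and the seminorms $\|x\|_w^2=[\bar x,x]_w$ and $|x|_w^2=\langle\bar x,x\rangle_w=\min_c\|x-c\|_w^2$. In these expressions a function $g$ stands for the vector $(g(X_t))_{t\leq n}$. Finally, $e_\lambda=(e^{i\lambda t})_{t\leq n}$ and $\Lambda=\{2\pi k/(8n):0\leq k<8n\}$.

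\subsection{Fresh points of a random design}\label{sec:fresh}

We regard the design as the beginning of an infinite sequence; a finite design can be continued by independent uniform variables. The probability space may be enlarged.

\begin{Definition}\label{def:fresh}
Random integers $1\leq\tau_1<\tau_2<\cdots$ are \emph{fresh times} if there is a filtration $(\mathcal G_k)_{k\geq0}$ such that, for every $k\geq1$,
\begin{enumerate}
\item $\tau_k$ is $\mathcal G_{k-1}$-measurable and $(X_t\one_{t\leq\tau_k})_{t\geq1}$ is $\mathcal G_k$-measurable;
\item $X_{\tau_k}$ is uniform on $I$ and independent of $\mathcal G_{k-1}$.
\end{enumerate}
The number of fresh points is $N_n=\mathrm{Card}\{k:\tau_k\leq n\}$.
\end{Definition}

The other design points, and the fresh times themselves, may depend on the past in any way. Nummelin's splitting technique \cite{Num78} gives the following criterion.

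\begin{Proposition}\label{prop:split}
Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, let $q\geq1$, and let $t$ range over $\{0,q,2q,\dots\}$. Assume that
\[
\PP(X_{t+q}\in B\mid\mathcal F_t)\geq\delta_t\,\mathrm{Leb}(B)\qquad\text{for all Borel sets }B\subset I,
\]
where $\delta_t\geq0$ is $\mathcal F_t$-measurable and $\sum_t\delta_t=\infty$ almost surely. Then there are fresh times such that $N_n\sim\sum_{t\leq n-q}\delta_t$ almost surely.
\end{Proposition}

In the following examples $q=1$, and $I$ is the interval before the change of variable.
\begin{itemize}
\item \textbf{Gaussian designs.} Let $X_t=h(G_t)$, where $(G_t)$ is a stationary Gaussian sequence with a positive one-step prediction error, and $h$ restricts to a $C^1$ diffeomorphism of a compact interval onto $I$. One can take for $\delta_t$ a positive function of the one-step predictor. By the ergodic theorem, $N_n/n$ has a positive limit. This covers the fractional Gaussian designs of \cite{CDM26}, for every Hurst index and every $I\subset(0,1)$.
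\item \textbf{Slowly mixing chains.} In the Markov design $X_t=Z_t^a$ of \cite{CDM26}, the chain is redrawn with probability $Z_t$, and $X_{t+1}$ then has a density proportional to $x^{1/a}$. If $I\subset(0,1]$, one can take $\delta_t$ proportional to $Z_t$. Hence $N_n/n$ has a positive limit for every $a>0$.
\item \textbf{Random walks.} If the increments are i.i.d., centered, with finite variance and a continuous positive density, one can take $\delta_t$ proportional to $\one_{X_t\in I}$. Then $N_n/\sqrt n$ converges in law to a positive variable \cite{KR54}.
\end{itemize}

\subsection{Flat weights}\label{sec:flat}

Put $A=400(r+1)^2$. An integer $N\leq n$ is \emph{admissible} if $N\geq Ad_0\log n$. In that case, let $J$ be the largest integer such that $Ad_J\log n\leq N$, and let
\[
v_j=\frac{d_j+\log n}{N}\,.
\]
A weight $w$ of size $N$ is \emph{flat} if
\begin{align}
&\tfrac12\|g\|^2\leq\|g\|_w^2\leq\tfrac32\|g\|^2&&\text{for }g\in S_J\,,\label{F1}\\
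&|[g,e_\lambda]_w|^2\leq Av_j\|g\|^2&&\text{for }0\leq j\leq J,\ g\in S_j^\circ,\ \lambda\in\Lambda\,.\label{F2}
\end{align}
For such a weight and $j\leq J$, let $P_jx$ be the unique minimizer of $\|x-g\|_w$ over $g\in S_j$. Define also
\[
D_j=P_j-P_{j-1}\,,\qquad R_jx=2^j\sum_Q[\one_Q,x]_w\,\one_Q\,,
\]
where $Q$ runs over the $2^j$ cells of level $j$. A \emph{companion} of $w$ is a flat weight $w'$ of the same size such that
\begin{equation}\label{F3}
|[g,e_{\lambda'}]_{w'}|^2\leq A\,\frac{\log n}N\,\|g\|^2
\quad\text{for }\lambda'\in\Lambda\text{ and }g\in\big\{(D_je_\lambda)^\circ,(R_je_\lambda)^\circ:1\leq j\leq J,\ \lambda\in\Lambda\big\}\,.
\end{equation}
The dimension $d_j$ does not appear in this last bound.

The weights are chosen as follows. For each admissible $N$ and each $\theta\in\{1,\dots,n\}$:
\begin{enumerate}
\item find the flat weight $w$ of size $N$, supported in $\{1,\dots,\theta\}$, of smallest Euclidean norm;
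\item find the companion $w'$ of $w$ of smallest Euclidean norm.
\end{enumerate}
Each step is a convex program with polynomially many constraints, since \eqref{F1} is a family of linear matrix inequalities and \eqref{F2}, \eqref{F3} are second-order cone constraints. Let $\widehat N$ be the largest $N$ for which both steps are feasible for some $\theta$, and keep the pair $(w,w')$ given by the smallest such $\theta$. If there is no such $N$, put $\widehat N=0$. All these objects depend only on $\mathbf X_n$ and $r$.

\begin{Theorem}\label{th:fresh}
For any design and any sequence of fresh times, there is an event $\Omega_n$ of probability at least $1-n^{-4}$ on which
\[
\widehat N\geq\lfloor N_n/2\rfloor\qquad\text{as soon as}\qquad\lfloor N_n/2\rfloor\geq Ad_0\log n\,.
\]
\end{Theorem}

\section{Bounding the conditional risk of the penalized estimator}\label{sec:risk}

\subsection{The penalty}

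Fix any $\kappa>0$, for instance $\kappa=1$. If $\widehat N=0$, put $\hat f=0$. Otherwise, with the weights and the integer $J$ attached to $\widehat N$, let $\hat f_j=P_jY$ and $\hat f=\hat f_{\hat\jmath}$, where
\begin{equation}\label{select}
\hat\jmath\in\argmin_{0\leq j\leq J}\left\{|Y-\hat f_j|_{w'}^2+\kappa\,\frac{2^j}{\widehat N}\right\}\,.
\end{equation}
Thus the polynomials are fitted with the first weight, and compared through the variance of their residuals under the second.

\subsection{Errors with an arbitrary spectrum}

We use a condition on the fourth moments that goes back to Blanc-Lapierre and Fortet \cite{BLF53}: for all $t_1,\dots,t_4\leq n$,
\begin{equation}\label{harm}
\EX[\varepsilon_{t_1}\varepsilon_{t_2}\varepsilon_{t_3}\varepsilon_{t_4}]=\int e^{i(\lambda_1t_1+\dots+\lambda_4t_4)}\,\nu(d\lambda_1,\dots,d\lambda_4)\,,
\end{equation}
where $\nu$ is a complex measure of total variation at most $\sigma^4$. The measure may depend on $n$ and on the design. This condition puts no restriction on the spectrum. It holds if, given the design, the errors are of one of the following types.
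\begin{itemize}
\item Any centered stationary Gaussian sequence. By the formulas of Herglotz and Isserlis, one can take $\sigma^4=3(\EX\varepsilon_1^2)^2$.
\item Any linear process $\varepsilon_t=\sum_{k\in\mathbb Z}a_k\eta_{t-k}$, where $\sum a_k^2<\infty$ and the $\eta_k$ are i.i.d., centered, with variance one and finite fourth cumulant $c_4$. If the $a_k$ are the Fourier coefficients of $\alpha$, the cumulant term in \eqref{harm} comes from the density $c_4\alpha(\lambda_1)\cdots\alpha(\lambda_4)$ on the group $\{\lambda_1+\dots+\lambda_4=0\}$. By Young's inequality, one can take $\sigma^4=(3+|c_4|)(\sum a_k^2)^2$.
\item A stationary Gaussian sequence plus a deterministic sequence $\int e^{i\lambda t}\nu_0(d\lambda)$, where $\nu_0$ has bounded total variation. Examples are an unknown seasonal component and an unknown trend $h(t/n)$ with $h$ Lipschitz.
\end{itemize}

\begin{Theorem}\label{th:stat}
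For any design, the following bounds hold almost surely on $\{\widehat N>0\}$.
\begin{enumerate}
\item If, given $\mathbf X_n$, the errors are centered and second-order stationary with variance at most $\sigma^2$, then for every $j\leq J$,
\[
\EX\|\hat f_j-f^*\|_\circ^2\leq C\left(b_j^2+\sigma^2\,\frac{2^j+\log n}{\widehat N}\right)\,,
\]
where $C$ depends only on $r$.
\item If \eqref{harm} holds, then
\begin{equation}\label{oracle}
\EX\|\hat f-f^*\|_\circ^2\leq C\left(\min_{j\leq J}\left\{b_j^2+\frac{2^j}{\widehat N}\right\}+\frac{(\log n)^2}{\widehat N}\right)\,,
\end{equation}
where $C$ depends only on $(r,\kappa,\sigma)$. The same bound holds for $\EX\|\hat f-f^*\|^2$ with the additional term $C\rho/\widehat N$, where $\rho$ is the spectral radius of $(\EX[\varepsilon_t\varepsilon_u])_{X_t,X_u\in I}$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:stat}
Assume \eqref{harm} and let $f^*\in\mathcal H_s(L)$ with $s\in(0,r+1]$. Let $\delta>0$ and $n\geq n_0(r,\delta)$. Then, almost surely on $\Omega_n\cap\{N_n\geq n^\delta\}$,
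\[
\EX\|\hat f-f^*\|_\circ^2\leq C\,N_n^{-\frac{2s}{2s+1}}\,,
\]
where $C$ depends only on $(r,\kappa,\sigma,s,L,\delta)$.
\end{Corollary}

For the first two examples of Section \ref{sec:fresh}, the conditional risk is therefore almost surely $O(n^{-2s/(2s+1)})$. For random walks it is $O_{\PP}(n^{-s/(2s+1)})$.

\begin{Rem}\label{rem:second}
If the errors only satisfy the assumption of Item 1, adaptation still holds in probability, up to a logarithm. Take $\kappa=(\log n)^2$, let $f^*$ be as in Corollary \ref{cor:stat}, and assume that $\PP(N_n\geq n^\delta)\to1$. Then $\|\hat f-f^*\|_\circ^2=O_{\PP}\big((\kappa/N_n)^{2s/(2s+1)}\big)$.
\end{Rem}

\subsection{Heteroscedastic errors with long range dependence}

We turn to the long-memory model of \cite{CDM26}. Given $\mathbf X_n$, the errors form a centered Gaussian vector, and
\begin{equation}\label{decay}
|\EX[\varepsilon_t\varepsilon_u]|\leq c_0(1+|t-u|)^{-\gamma}\qquad\text{whenever }X_t,X_u\in I\,,
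\end{equation}
for some $c_0>0$ and $\gamma\in(0,1)$. The covariance matrix is otherwise an arbitrary function of the design. The estimator is still defined by \eqref{select}.

\begin{Theorem}\label{th:het}
Assume that the errors are conditionally centered Gaussian and satisfy \eqref{decay}. For any design, almost surely on $\{\widehat N>0\}$,
\[
\EX\|\hat f-f^*\|^2\leq C\left(\min_{j\leq J}\left\{b_j^2+\frac{2^j}{\widehat N}\right\}+\frac1{\widehat N^{\gamma}}+\frac{\log n}{\widehat N}\right)\,,
\]
where $C$ depends only on $(r,\kappa,c_0,\gamma)$.
\end{Theorem}

\begin{Corollary}\label{cor:het}
Under the same assumptions, let $f^*\in\mathcal H_s(L)$ with $s\in(0,r+1]$. Let $\delta>0$ and $n\geq n_0(r,\delta)$. Then, almost surely on $\Omega_n\cap\{N_n\geq n^\delta\}$,
\[
\EX\|\hat f-f^*\|^2\leq C\left(N_n^{-\frac{2s}{2s+1}}+N_n^{-\gamma}\right)\,,
\]
where $C$ depends only on $(r,\kappa,c_0,\gamma,s,L,\delta)$.
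\end{Corollary}

\section{Discussion on optimality}\label{sec:opt}

For $0\leq N\leq n/2$, let $\mathcal D_{n,N}$ be the design in which $X_1,\dots,X_N$ are i.i.d.\ uniform on $I$ and $X_t=(t-N)/(n-N)$ for $t>N$. It has $N$ fresh points. Below, the infima are over all estimators $\tilde f$, which may use the law of the errors.

\begin{Proposition}\label{prop:lower}
Let $s,L>0$. There is a constant $c>0$, depending only on $(s,L)$, with the following properties.
\begin{enumerate}
\item For every design and standard Gaussian white noise,
\[
\inf_{\tilde f}\sup_{f^*\in\mathcal H_s(L)}\EX\|\tilde f-f^*\|_\circ^2\geq c\,n^{-\frac{2s}{2s+1}}\,.
\]
For every design and $\gamma\in(0,1)$, there are Gaussian errors satisfying \eqref{decay} with $c_0=2$ such that
\[
\inf_{\tilde f}\sup_{f^*\in\mathcal H_s(L)}\EX\|\tilde f-f^*\|^2\geq c\left(n^{-\frac{2s}{2s+1}}+n^{-\gamma}\right).
\]
\item For the design $\mathcal D_{n,N}$, there is a centered stationary Gaussian sequence of variance $2$, depending on $(n,N,s)$ and independent of the design, such that
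\[
\inf_{\tilde f}\sup_{f^*\in\mathcal H_s(L)}\E\|\tilde f-f^*\|_\circ^2\geq c\,(N+1)^{-\frac{2s}{2s+1}}\,.
\]
\end{enumerate}
\end{Proposition}

By Item 1, both corollaries are sharp whenever $N_n$ is of order $n$. By Item 2, $N_n$ cannot be replaced by the number of observations in $I$ in Corollary \ref{cor:stat}: the $n-N$ equispaced points do not improve the rate.

The next result shows that some reweighting is needed. Let $\hat f_m^{\rm LS}$ be the ordinary least-squares piecewise polynomial of degree $r$ on the regular partition of size $m$, and let $\|g\|_n^2=n^{-1}\sum_tg(X_t)^2$ be the loss used in \cite{CDM26}.

\begin{Proposition}\label{prop:ols}
Let $s\in(0,r+1]$, $L>0$ and $\gamma\in(0,1)$. Consider the design $\mathcal D_{n,n/2}$, with $n$ even, and an independent centered stationary Gaussian error sequence with autocovariance $(1+|k|)^{-\gamma}$. There are constants $c,C>0$ such that, for $n$ large enough,
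\[
\sup_{f^*\in\mathcal H_s(L)}\E\Big[\min_{1\leq m\leq n}\|\hat f_m^{\rm LS}-f^*\|_n^2\Big]\geq c\,n^{-\frac{2s\gamma}{2s+\gamma}}\,,
\]
whereas $\sup_{f^*\in\mathcal H_s(L)}\EX\|\hat f-f^*\|_n^2\leq C(n^{-2s/(2s+1)}+n^{-\gamma})$ with probability tending to one.
\end{Proposition}

The minimum is inside the expectation, so the lower bound applies to every penalty, including data-driven ones.

Finally, a weak response to sinusoids is necessary as well as sufficient, for every design. Let $\mathcal B$ be the unit ball of a real Hilbert space $H$ continuously embedded in $C(I)$, for instance a Sobolev space of order $s>1/2$. For a fixed design in $I$, put
\begin{align*}
\mathcal R&=\inf_{\tilde f}\ \sup_{f^*\in\mathcal B}\ \sup_{\varepsilon}\ \E\|\tilde f-f^*\|_\circ^2\,,\\
\mathcal V&=\inf_W\Big\{\sup_{f\in\mathcal B}\|Wf-f\|_\circ^2+\sigma^2\sup_\lambda\|We_\lambda\|_\circ^2\Big\}\,.
\end{align*}
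Here $\varepsilon$ ranges over the centered stationary Gaussian sequences of variance at most $\sigma^2$, where $\sigma>0$. The map $W$ ranges over the linear maps from $\mathbb R^n$ to $\mathbb L^2(I)$, extended to $\mathbb C^n$ by linearity.

\begin{Theorem}\label{th:every}
For every $n$ and every design in $I$, one has $\mathcal V/128\leq\mathcal R\leq\mathcal V$.
\end{Theorem}

The proof adapts the duality between linear minimax and Bayes estimation \cite{Pilz86}. Near-optimality of linear estimators on ellipsoids is established in related settings in \cite{JN18,PWX24}.

\begin{thebibliography}{99}\small
\bibitem{AJ17} N. Asin and J. Johannes (2017). Adaptive nonparametric estimation in the presence of dependence. \emph{J. Nonparametr. Stat.} 29.
\bibitem{BCV01} Y. Baraud, F. Comte and G. Viennet (2001). Model selection for (auto-)regression with dependent data. \emph{ESAIM Probab. Stat.} 5, 33--49.
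\bibitem{BFP26} K. Bertin, L. Fermin and M. A. Padrino (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.
\bibitem{BLF53} A. Blanc-Lapierre and R. Fortet (1953). \emph{Th\'eorie des fonctions al\'eatoires}. Masson.
\bibitem{CDM21} E. Caron, J. Dedecker and B. Michel (2021). Gaussian linear model selection in a dependent context. \emph{Electron. J. Stat.} 15.
\bibitem{CDM26} E. Caron Parte, J. Dedecker and B. Michel (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.
\bibitem{CG18} Y. Cheng and R. Ge (2018). Non-convex matrix completion against a semi-random adversary. \emph{Conference on Learning Theory}.
\bibitem{Efr99} S. Efromovich (1999). How to overcome the curse of long-memory errors. \emph{IEEE Trans. Inform. Theory} 45, 1735--1741.
\bibitem{Fan53} K. Fan (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 42--47.
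\bibitem{Fre75} D. Freedman (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem{GL95} R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{HH90} P. Hall and J. Hart (1990). Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.} 36, 339--351.
\bibitem{Jan97} S. Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{JN18} A. Juditsky and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46.
\bibitem{KR54} G. Kallianpur and H. Robbins (1954). The sequence of sums of independent random variables. \emph{Duke Math. J.} 21, 285--307.
\bibitem{KMT07} H. Karlsen, T. Myklebust and D. Tj\o stheim (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Ann. Statist.} 35, 252--299.
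\bibitem{KLLST23} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian (2023). Semi-random sparse recovery in nearly-linear time. \emph{Conference on Learning Theory}.
\bibitem{KL11} R. Kulik and P. Lorek (2011). Some results on random design regression with long memory errors and predictors. \emph{J. Statist. Plann. Inference} 141.
\bibitem{LM00} B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem{MW04} J. Mielniczuk and W. B. Wu (2004). On random-design model with dependent errors. \emph{Statist. Sinica} 14, 1105--1126.
\bibitem{Num78} E. Nummelin (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.
\bibitem{PWX24} R. Pathak, M. Wainwright and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.
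\bibitem{Pilz86} J. Pilz (1986). Minimax linear regression estimation with symmetric parameter restrictions. \emph{J. Statist. Plann. Inference} 13.
\bibitem{Tsy09} A. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{Wang96} Y. Wang (1996). Function estimation via wavelet shrinkage for long-memory data. \emph{Ann. Statist.} 24, 466--484.
\bibitem{Yang01} Y. Yang (2001). Nonparametric regression with dependent errors. \emph{Bernoulli} 7, 633--655.
\end{thebibliography}

\appendix
\section{Proofs}

The Euclidean norm is denoted by $|\cdot|_2$. The constants $c$ and $C$ may change from line to line.

\subsection{Proof of Proposition \ref{prop:split}}

Let $\pi_t\leq1$ be a jointly measurable density of $\delta_t\one_I(x)\,dx$ with respect to the conditional law of $X_{t+q}$ given $\mathcal F_t$. Take i.i.d.\ uniform variables $V_t$, independent of everything else, and put
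\[
\xi_t=\one_{V_t\leq\pi_t(X_{t+q})}\,,\qquad\mathcal F'_t=\mathcal F_t\vee\sigma(V_u:u<t)\,,\qquad\mathcal F_t''=\mathcal F_t'\vee\sigma(\xi_t)\,.
\]
Then $\mathcal F''_t\subset\mathcal F'_{t+q}$ and $\PP(\xi_t=1,X_{t+q}\in B\mid\mathcal F_t')=\delta_t\mathrm{Leb}(B\cap I)$. Hence, on $\{\xi_t=1\}$, the variable $X_{t+q}$ is uniform on $I$ given $\mathcal F_t''$. By L\'evy's conditional Borel--Cantelli lemma, $\sum_{t\leq n-q}\xi_t\sim\sum_{t\leq n-q}\delta_t$ almost surely.

Let $\theta_k$ be the $k$-th time at which $\xi_t=1$. It is a finite stopping time of $(\mathcal F''_t)$. Put $\tau_k=\theta_k+q$ and $\mathcal G_{k-1}=\mathcal F''_{\theta_k}$. Since $\tau_k\leq\theta_{k+1}$, the conditions of Definition \ref{def:fresh} hold. \qed

\subsection{Proof of Theorem \ref{th:fresh}}

We use Freedman's inequality \cite{Fre75}. If real martingale differences $\Delta_k$ satisfy $|\Delta_k|\leq b$, and the sum of their conditional variances is at most $V$, then
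\begin{equation}\label{freedman}
\PP\Big(\max_m\Big|\sum_{k\leq m}\Delta_k\Big|>\sqrt{2Vu}+\tfrac23bu\Big)\leq2e^{-u}\,.
\end{equation}
We always take $u=8\log n$. Fix an admissible $N\leq n/2$. Since $d_J\leq N/(A\log n)$ and $A\geq400$,
\begin{equation}\label{five}
\sqrt{2Nu}+\tfrac23u\sqrt{d_J}\leq5\sqrt{N\log n}\,.
\end{equation}
Write $U_k=X_{\tau_k}$. On $\{\tau_{2N}\leq n\}$, let $w^{(1)}$ and $w^{(2)}$ be the indicator vectors of $\{\tau_1,\dots,\tau_N\}$ and $\{\tau_{N+1},\dots,\tau_{2N}\}$. The martingales below are defined on the whole probability space.

\smallskip\noindent\emph{Step 1: condition \eqref{F1}.}
On a cell of level $J$, let $\phi_0,\dots,\phi_r$ be a real orthonormal basis of the polynomials. By \eqref{sup}, we may apply \eqref{freedman} to $N^{-1}\sum_{k\leq N}(\phi_a(U_k)\phi_{a'}(U_k)-\one_{a=a'})$ with $V=d_J/N$ and $b=2d_J/N$. Outside an event of probability $2e^{-u}$, the modulus of this sum is at most
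\[
\frac4{\sqrt A}+\frac{32}{3A}\leq\frac1{2(r+1)}\,.
\]
If this holds for all $a,a'$ and all cells, each Gram matrix is within $1/2$ of the identity in operator norm. This is \eqref{F1} for $w^{(1)}$. The same argument applies to $w^{(2)}$.

\smallskip\noindent\emph{Step 2: condition \eqref{F2}.}
Fix $j\leq J$ and $\lambda\in\Lambda$. Let $\Phi$ be the vector formed by a real orthonormal basis of $S_j^\circ$. Then $|\Phi|_2^2\leq d_j$ by \eqref{sup}, and $\Phi(U_k)$ is centered with identity covariance. Put
\[
M_m=\sum_{k\leq m}e^{i\lambda\tau_k}\Phi(U_k)\,,\qquad B^2=AN(d_j+\log n)\,.
\]
For $w^{(1)}$ and this pair $(j,\lambda)$, condition \eqref{F2} reads $|M_N|_2\leq B$. Since $\tau_k$ is $\mathcal G_{k-1}$-measurable, the variables
\[
\Delta_k=\mathrm{Re}\big(e^{i\lambda\tau_k}\,\overline{M_{k-1}}\cdot\Phi(U_k)\big)\one_{|M_{k-1}|_2\leq B}
\]
are martingale differences. They are bounded by $B\sqrt{d_j}$, and their conditional variances are at most $B^2$. By \eqref{freedman} and \eqref{five}, outside an event of probability $2e^{-u}$, their partial sums up to time $N$ are at most $5B\sqrt{N\log n}$. If there were a first $m\leq N$ with $|M_m|_2>B$, expanding the square would then give
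\[
B^2<\sum_{k\leq m}|\Phi(U_k)|_2^2+2\sum_{k\leq m}\Delta_k\leq Nd_j+10B\sqrt{N\log n}\leq B^2\Big(\frac1A+\frac{10}{\sqrt A}\Big)<B^2\,.
\]
Hence $|M_N|_2\leq B$. The same argument applies to $w^{(2)}$.

\smallskip\noindent\emph{Step 3: condition \eqref{F3}.}
Let $w$ be the solution of the first program for $\theta=\tau_N$. It need not equal $w^{(1)}$, but it depends only on $\tau_N$ and $X_1,\dots,X_{\tau_N}$. The functions $g$ listed in \eqref{F3} are therefore $\mathcal G_N$-measurable elements of $S_J^\circ$; we set them to zero if $\tau_N>n$ or if the program is infeasible. For each nonzero $g$ and each $\lambda'\in\Lambda$, the real and imaginary parts of
\[
\sum_{k=N+1}^{2N}e^{i\lambda'\tau_k}\frac{g(U_k)}{\|g\|}
\]
are sums of martingale differences with $V=N$ and $b=\sqrt{d_J}$. By \eqref{freedman} and \eqref{five}, each has modulus at most $5\sqrt{N\log n}$ outside an event of probability $2e^{-u}$. As $50\leq A$, this gives \eqref{F3} for $w^{(2)}$.

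\smallskip\noindent\emph{Conclusion.}
Since $J+1\leq d_J\leq n/800$, the number of exceptional events is at most
\[
2d_J+16n(J+1)+256n^2J\leq n^3/2\,.
\]
Each has probability at most $2n^{-8}$. Let $\Omega_n$ be the event that none occurs, for any admissible $N\leq n/2$. Then $\PP(\Omega_n)\geq1-n^{-4}$. On $\Omega_n$, suppose that $N=\lfloor N_n/2\rfloor$ is admissible. Then $\tau_{2N}\leq n$ and $w^{(1)}$ is flat, so the first program is feasible for $\theta=\tau_N$. The weight $w^{(2)}$ is a companion of its solution. Thus $\widehat N\geq N$. \qed

\subsection{Two deterministic lemmas}

From here until the end of Section \ref{pr:cor}, we work on $\{\widehat N>0\}$ and write $N=\widehat N$. Let $P_j'$ be the analogue of $P_j$ for $w'$. Minimizing \eqref{F1} over additive constants gives
\begin{equation}\label{equiv}
\tfrac12\|g\|_\circ^2\leq|g|_w^2\leq\tfrac32\|g\|_\circ^2\qquad\text{for }g\in S_J\,,
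\end{equation}
and likewise for $w'$.

\begin{Lemma}\label{lem:flat}
For all real $\lambda,\lambda'$ and all $j\leq J$ (with $j\geq1$ for $D_j$),
\begin{align}
|P_je_\lambda|_w^2+|P'_je_\lambda|_{w'}^2+\|R_je_\lambda\|_\circ^2&\leq Cv_j\,,\label{one}\\
|\langle D_je_\lambda,e_{\lambda'}\rangle_{w'}|^2+|[(R_je_\lambda)^\circ,e_{\lambda'}]_{w'}|^2&\leq Cv_j\frac{\log n}N\,,\label{two}
\end{align}
where $C$ depends only on $r$.
\end{Lemma}

\begin{proof}
A trigonometric polynomial $p$ of degree at most $n$ satisfies Bernstein's inequality $\sup|p'|\leq n\sup|p|$. Every frequency is within $\pi/(8n)$ of $\Lambda$ modulo $2\pi$, so
\begin{equation}\label{grid}
\sup|p|\leq2\max_\Lambda|p|\,.
\end{equation}
Thus \eqref{F2} holds for all $\lambda$, with $4A$ in place of $A$. For $g\in S_j$,
\begin{equation}\label{center}
\langle g,e_\lambda\rangle_w=[g^\circ,e_\lambda]_w-[g^\circ,e_0]_w[1,e_\lambda]_w\,,\qquad|[1,e_\lambda]_w|\leq1\,.
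\end{equation}
With \eqref{equiv}, this gives $|\langle g,e_\lambda\rangle_w|\leq C\sqrt{v_j}\,|g|_w$. For $g=\overline{P_je_\lambda}$ the left side equals $|P_je_\lambda|_w^2$, which bounds the first term of \eqref{one}. The second term is treated in the same way. For the third, $\int_I gR_jx=[g,x]_w$ for every step function $g$ of level $j$. Hence
\begin{equation}\label{Rid}
\|R_je_\lambda\|_\circ^2=[(R_je_\lambda)^\circ,e_{-\lambda}]_w\leq2\sqrt{Av_j}\,\|R_je_\lambda\|_\circ\,.
\end{equation}

By \eqref{one} and \eqref{equiv}, $\|D_je_\lambda\|_\circ^2\leq Cv_j$. For $\lambda,\lambda'\in\Lambda$, the bound \eqref{two} now follows from \eqref{F3} and from \eqref{center} written for $w'$. It extends to all frequencies by applying \eqref{grid} in each variable.
\end{proof}

Define
\[
p_j=\kappa\frac{2^j}N\,,\quad Z_j=|P_j\varepsilon|_w\,,\quad Z_j'=|P_j'\varepsilon|_{w'}\,,\quad T_j=\langle D_j\varepsilon,\varepsilon\rangle_{w'}\,,\quad a_j=\|D_jf^*\|_w\,.
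\]
The $D_k$ are mutually orthogonal projections for $\|\cdot\|_w$, so
\begin{equation}\label{bessel}
\sum_{k=j+1}^Ja_k^2\leq\|f^*-P_jf^*\|_w^2\leq b_j^2\,.
\end{equation}

\begin{Lemma}\label{lem:select}
There is an absolute constant $C$ such that, for every $j\leq J$,
\begin{align}
\|\hat f_j-f^*\|_\circ^2&\leq C(b_j^2+Z_j^2)\,,\label{fixed}\\
\|\hat f-f^*\|_\circ^2&\leq C\bigg(b_j^2+Z_j^2+Z_j'^2+p_j+\sum_{k=j+1}^J\Big\{\frac{a_k^2Z_k'^2}{p_k}+\Big(2T_k-\frac{p_k}4\Big)_+\Big\}\bigg)\,,\label{sel}\\
\|\hat f-f^*\|^2&\leq C\big(\|\hat f-f^*\|_\circ^2+b_J^2+[1,\varepsilon]_w^2\big)\,.\label{level}
\end{align}
\end{Lemma}

\begin{proof}
Let $g_j\in S_j$ be real with $\sup_I|f^*-g_j|=b_j$, and put $E_j=|\hat f_j-f^*|_{w'}$. The decomposition
\[
\hat f_j-f^*=(g_j-f^*)+P_j(f^*-g_j)+P_j\varepsilon
\]
and \eqref{equiv} give \eqref{fixed}, as well as $E_j\leq C(b_j+Z_j)$. They also give
\[
\|\hat f-f^*\|_\circ\leq b_J+\sqrt2\,|\hat f-g_J|_{w'}\leq b_J+\sqrt2\,(E_{\hat\jmath}+b_J)\,.
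\]
Since $b_J\leq b_j$, it remains to bound $E_{\hat\jmath}$ in order to prove \eqref{sel}. By \eqref{select},
\begin{equation}\label{basic}
E_{\hat\jmath}^2+p_{\hat\jmath}\leq E_j^2+p_j+2\langle\hat f-\hat f_j,\varepsilon\rangle_{w'}\,.
\end{equation}
We use the inequality $|\langle g,\varepsilon\rangle_{w'}|\leq|g|_{w'}Z_k'$, valid for $g\in S_k$.

If $\hat\jmath\leq j$, the last term of \eqref{basic} is at most $2(E_{\hat\jmath}+E_j)Z_j'$. It follows that $E_{\hat\jmath}^2\leq4E_j^2+2p_j+6Z_j'^2$.

If $\hat\jmath>j$, write
\[
\hat f-\hat f_j=\sum_{k=j+1}^{\hat\jmath}(D_kf^*+D_k\varepsilon)\,,\qquad p_{\hat\jmath}-p_j=\sum_{k=j+1}^{\hat\jmath}\frac{p_k}2\,.
\]
By \eqref{F1}, $|D_kf^*|_{w'}^2\leq3a_k^2$, so $2\langle D_kf^*,\varepsilon\rangle_{w'}\leq p_k/4+12a_k^2Z_k'^2/p_k$. Hence \eqref{basic} yields
\[
E_{\hat\jmath}^2\leq E_j^2+\sum_{k=j+1}^J\Big\{\frac{12a_k^2Z_k'^2}{p_k}+\Big(2T_k-\frac{p_k}4\Big)_+\Big\}\,.
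\]
This proves \eqref{sel}.

Finally, let $h=\hat f-g_J$. By \eqref{F1} and \eqref{equiv}, $\|h\|^2\leq2\|h\|_w^2\leq3\|h\|_\circ^2+2[1,h]_w^2$. Every $S_j$ contains the constants, so $[1,\hat f]_w=[1,Y]_w$, and therefore $|[1,h]_w|\leq b_J+|[1,\varepsilon]_w|$. This gives \eqref{level}.
\end{proof}

\subsection{Proof of Theorem \ref{th:stat} and Remark \ref{rem:second}}

Under the assumption of Item 1, the errors have a conditional spectral measure $\mu$ of mass at most $\sigma^2$. By \eqref{one},
\[
\EX Z_j^2=\int|P_je_\lambda|_w^2\,\mu(d\lambda)\leq C\sigma^2v_j\,,
\]
and likewise for $Z_j'$. Item 1 follows from \eqref{fixed}.

Assume now \eqref{harm}. Let $\beta$ be a real bilinear form that depends only on the design, extended bilinearly to $\mathbb C^n$. Then
\[
\EX[\beta(\varepsilon,\varepsilon)^2]=\int\beta(e_{\lambda_1},e_{\lambda_2})\beta(e_{\lambda_3},e_{\lambda_4})\,d\nu\leq\sigma^4\sup_{\lambda,\lambda'}|\beta(e_\lambda,e_{\lambda'})|^2\,.
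\]
Apply this to the forms $\langle P_kx,P_ky\rangle_w$, $\langle P'_kx,P'_ky\rangle_{w'}$ and $\langle D_kx,y\rangle_{w'}$. Lemma \ref{lem:flat} and the Cauchy--Schwarz inequality give
\[
\EX Z_k^2+\EX Z_k'^2\leq C\sigma^2v_k\,,\qquad\EX T_k^2\leq C\sigma^4v_k\frac{\log n}N\,.
\]
Fix $j\leq J$. By increasing $j$, at the cost of adding $2(\log n)/N$ to $b_j^2+2^j/N$, we may assume that $2^j\geq\log n$ or $j=J$. Then $v_k\leq C2^k/N$ for $j<k\leq J$. For these $k$ we have $\EX Z_k'^2/p_k\leq C\sigma^2/\kappa$. Since $(x-y)_+\leq x^2/(4y)$ for $y>0$, we also have
\[
\EX\Big(2T_k-\frac{p_k}4\Big)_+\leq\frac{4\,\EX T_k^2}{p_k}\leq\frac{C\sigma^4\log n}{\kappa N}\,.
\]
As $J\leq\log_2n$, the bound \eqref{oracle} follows from \eqref{sel} and \eqref{bessel}. The last assertion follows from \eqref{level}, because $\EX[1,\varepsilon]_w^2\leq\rho|w|_2^2/N^2\leq\rho/N$.

For Remark \ref{rem:second}, work on $\Omega_n\cap\{N_n\geq n^\delta\}$ with $n$ large, so that $N\geq N_n/3$. Choose $j$ such that $2^j$ is within a factor $2$ of $(N/\kappa)^{1/(2s+1)}$. Then $\log n\leq2^j\leq2^J$. Since $|T_k|\leq\sqrt3Z_kZ_k'$, Markov's inequality shows that all the positive parts in \eqref{sel} vanish, except with conditional probability at most $C\sigma^2J/\kappa\to0$. The other terms have conditional expectation at most $C(b_j^2+p_j)$, which is of the announced order. \qed

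\subsection{Proof of Theorem \ref{th:het}}

Put $K(t)=(1+|t|)^{-\gamma}$. By P\'olya's criterion, $K(t)=\int e^{i\lambda t}\mu(d\lambda)$ for a probability measure $\mu$. Let $w''$ be either $w$ or $w'$. Its entries lie in $[0,1]$ and sum to $N$, so for every $t$,
\begin{equation}\label{row}
\frac1N\sum_uw''_uK(t-u)\leq\frac2N\sum_{k=1}^Nk^{-\gamma}\leq CN^{-\gamma}\,.
\end{equation}
From \eqref{decay}, \eqref{row} and $2|x_tx_u|\leq x_t^2+x_u^2$, we get
\begin{equation}\label{op}
\EX[x,\varepsilon]_{w''}^2\leq CN^{-\gamma}\|x\|_{w''}^2\qquad\text{for }x\in\mathbb R^n\,.
\end{equation}

\smallskip\noindent\emph{Step 1: expectations.}
Write $y\sim z$ if $y$ and $z$ lie in the same cell of level $j$. We have $P_jx(y)=[H_j(y,\cdot),x]_w$, where $H_j$ is the reproducing kernel of $(S_j,\|\cdot\|_w)$. It vanishes unless $y\sim z$. By \eqref{sup} and \eqref{F1}, $H_j(y,y)\leq2d_j$, and hence $|H_j|\leq2d_j$. Therefore
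\[
\big|\EX[P_j\varepsilon,\varepsilon]_{w''}\big|\leq\frac{2c_0d_j}{N^2}\sum_{t,u}w_tw_u''\one_{X_t\sim X_u}K(t-u)=2c_0(r+1)^2\int[R_je_\lambda,e_{-\lambda}]_{w''}\,\mu(d\lambda)\,.
\]
Decompose $R_je_\lambda=[1,e_\lambda]_w+(R_je_\lambda)^\circ$. The constant contributes $N^{-2}\sum_{t,u}w_tw''_uK(t-u)\leq CN^{-\gamma}$ to the integral. The centered part is controlled by \eqref{Rid} if $w''=w$, and by \eqref{two} if $w''=w'$. We obtain
\begin{equation}\label{means}
\EX\|P_j\varepsilon\|_w^2\leq C(N^{-\gamma}+v_j)\,,\qquad\big|\EX[P_j\varepsilon,\varepsilon]_{w'}\big|\leq C\Big(N^{-\gamma}+\sqrt{v_j(\log n)/N}\Big)\,.
\end{equation}
The first bound uses only the flatness of $w$, so it also holds for $P'_j$ and $w'$. Thus
\begin{equation}\label{Zhet}
\EX Z_j^2+\EX Z_j'^2\leq C(N^{-\gamma}+v_j)\,.
\end{equation}

\smallskip\noindent\emph{Step 2: the cross terms.}
Put $\eta=N^{-\gamma}+(\log n)/N$ and fix $j\leq J$. At the cost of adding $2\eta$ to $b_j^2+2^j/N$, we may assume that $2^j/N\geq\eta$ or $j=J$. Let $j<k\leq J$ and $x_k=2^k/N$, so that $N^{-\gamma}+v_k\leq Cx_k$. By \eqref{F1} and \eqref{means},
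\[
\EX\|D_k\varepsilon\|_{w'}^2\leq3\,\EX\|P_k\varepsilon\|_w^2\leq Cx_k\,.
\]
Now $T_k=[P_k\varepsilon,\varepsilon]_{w'}-[P_{k-1}\varepsilon,\varepsilon]_{w'}-[1,D_k\varepsilon]_{w'}[1,\varepsilon]_{w'}$. We apply \eqref{means} to the first two terms, and the Cauchy--Schwarz inequality with \eqref{op} to the third. This gives $|\EX T_k|\leq C\sqrt{\eta x_k}$.

To bound the variance, let $(\phi_a)$ be a real $w'$-orthonormal basis of $\{g\in S_k:[1,g]_{w'}=0\}$. Then
\[
T_k=\sum_a[\phi_a,D_k\varepsilon]_{w'}[\phi_a,\varepsilon]_{w'}\,.
\]
Given the design, this has the law of $(F\xi)\cdot(G\xi)$, where $\xi$ is a standard Gaussian vector and $F\xi$, $G\xi$ represent the two families of coefficients. We have $\|F\|_{\rm HS}^2\leq\EX\|D_k\varepsilon\|_{w'}^2\leq Cx_k$, and $\|G\|_{\rm op}^2\leq CN^{-\gamma}$ by \eqref{op}. The conditional variance of $T_k$ is thus at most $2\|F^{\top}G\|_{\rm HS}^2\leq C\eta x_k$. Hence $\EX T_k^2\leq C\eta x_k$.

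A polynomial $T$ of degree two in Gaussian variables satisfies $\E T^4\leq81(\E T^2)^2$ \cite[Theorem 5.10]{Jan97}. Since $(x-y)_+\leq x^4/y^3$ for $y>0$,
\[
\sum_{k=j+1}^J\EX\Big(2T_k-\frac{p_k}4\Big)_+\leq C\sum_{k=j+1}^J\frac{\eta^2}{x_k}\leq C\eta\,.
\]

\smallskip\noindent\emph{Conclusion.}
Insert this bound and \eqref{Zhet} in \eqref{sel}, and use \eqref{bessel}. We get $\EX\|\hat f-f^*\|_\circ^2\leq C(b_j^2+2^j/N+\eta)$. The theorem follows from \eqref{level} and from \eqref{op} with $x=1$. \qed

\subsection{Proof of Corollaries \ref{cor:stat} and \ref{cor:het}}\label{pr:cor}

For $n\geq n_0(r,\delta)$, Theorem \ref{th:fresh} gives $N\geq N_n/3\geq n^\delta/3$ on the event under consideration. Consequently $(\log n)^2\leq CN^{1/(2s+1)}$ and $2^J\geq cN/\log n\geq c'N^{1/(2s+1)}$. There is therefore a $j\leq J$ with $2^j$ of order $N^{1/(2s+1)}$. Use this $j$ and $b_j\leq L2^{-js}$ in Theorems \ref{th:stat} and \ref{th:het}. \qed

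\subsection{Proof of Proposition \ref{prop:lower}}

Let $\psi\neq0$ be a smooth function supported in $(0,1)$, with zero integral and $|\psi|,|\psi'|\leq1$. For $1\leq a\leq m$, put $\psi_a(x)=m^{-s}\psi(mx-a+1)$. If $\psi$ is small enough in terms of $(s,L)$, the functions $f_\omega=\sum_a\omega_a\psi_a$, $\omega\in\{0,1\}^m$, belong to $\mathcal H_s(L)$. They have zero integral, so $\|\tilde f-f_\omega\|_\circ=\|\tilde f^\circ-f_\omega\|$.

We use Assouad's lemma \cite[Theorem 2.12]{Tsy09} in the following form. Suppose that, for at least $m/2$ indices $a$, changing $\omega_a$ changes the law of the data by a Kullback--Leibler divergence at most $C$. Then the minimax risk is at least $c\,m\|\psi_1\|^2=c\,\|\psi\|^2m^{-2s}$, where $c>0$ depends only on $C$.

\smallskip\noindent\emph{Item 1.} Take $m=\lfloor n^{1/(2s+1)}\rfloor$. At least half of the supports of the $\psi_a$ contain at most $2n/m$ design points. For these, the divergence under white noise is at most $nm^{-2s-1}\leq2^{2s+1}$. This proves the first bound.

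For the second, add to all the errors the same independent $\mathcal N(0,n^{-\gamma})$ variable. Then \eqref{decay} holds with $c_0=2$, and the first bound remains valid. The constant functions $0$ and $n^{-\gamma/2}$ give laws with divergence at most $1/2$, so the risk is also at least $cn^{-\gamma}$.

\smallskip\noindent\emph{Item 2.} Put $n'=n-N$ and $m=\lfloor(N+1)^{1/(2s+1)}\rfloor$, so that $1\leq m\leq n'$. Let $\varepsilon=\xi+\zeta$, where $\xi$ is standard white noise and $\zeta$ is an independent stationary Gaussian AR(1) sequence with variance one and coefficient $\phi=1-m/n'$. Write $(\psi_a(X_t))_{t\leq n}=y+z$, where
\[
y_t=\psi_a(X_t)\one_{t\leq N}\,,\qquad z_t=\psi_a\big((t-N)/n'\big)\,.
\]
Shifting $\xi$ by $y$ and $\zeta$ by $z$ shifts $\varepsilon$ by $y+z$. By the data processing inequality, twice the divergence is at most
\[
\E|y|_2^2+z_1^2+\sum_{t=2}^n\frac{(z_t-\phi z_{t-1})^2}{1-\phi^2}\,.
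\]
Here $\E|y|_2^2\leq Nm^{-2s-1}\leq2^{2s+1}$ and $z_1^2\leq1$. The sum has at most $3n'/m$ nonzero terms, and $|z_t-\phi z_{t-1}|\leq2m/n'$, while $1-\phi^2\geq m/n'$. It is therefore at most $12$, and Assouad's lemma applies. \qed

\subsection{Proof of Proposition \ref{prop:ols}}

The loss $\|\hat f_m^{\rm LS}-f^*\|_n^2$ is the sum of the squared distance from $f^*$ to the model and the squared norm of the projection of $\varepsilon$. Put $m_0=\lceil n^{\gamma/(2s+\gamma)}\rceil$ and $k=2(r+1)m_0$. Take $f^*(x)=c_1k^{-s}\sin(2\pi kx)$, with $c_1=c_1(s,L)>0$ such that $f^*\in\mathcal H_s(L)$.

\smallskip\noindent\emph{Small partitions.} Let $g$ be a piecewise polynomial with $m\leq m_0$ pieces. It has at most $(r+1)m_0$ knots and isolated zeros. Hence it does not change sign on at least $k/2$ of the $k$ open periods of $f^*$. Each of these contains an interval of length $1/(3k)$ on which $|f^*-g|\geq c_1k^{-s}/2$. For $n$ large, such an interval contains at least $n/(12k)$ equispaced points. Thus $\|f^*-g\|_n^2\geq cm_0^{-2s}$.

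\smallskip\noindent\emph{Large partitions.} Let $m_0<m\leq n$, and let $n_Q$ be the number of design points in the cell $Q$. The squared norm of the projection of $\varepsilon$ is at least
\[
V_m=\frac1n\sum_{Q:\,n_Q>0}\frac1{n_Q}\Big(\sum_{t:\,X_t\in Q}\varepsilon_t\Big)^2\,.
\]
All the covariances are positive. If $m\leq n/4$, each cell contains at least $n/(4m)$ points observed at consecutive times, so the inner sum has variance at least $(n/(4m))^{2-\gamma}$. Since $\sum_Q1/n_Q\geq m^2/n$, we get $\EX V_m\geq(m/n)^\gamma/16$. If $m>n/4$, at least $n/4$ cells are nonempty and each contributes at least $1/n$, so the same bound holds.

Given the design, $V_m$ is a weighted sum of independent $\chi^2_1$ variables. Its weights $\alpha_a$ are at most $1/n$ times the spectral radius of the covariance matrix, hence at most $Cn^{-\gamma}$. By \cite[Lemma 1]{LM00}, such a sum falls below its mean by more than $2(x\sum\alpha_a^2)^{1/2}$ with probability at most $e^{-x}$. Since $\sum\alpha_a^2\leq Cn^{-\gamma}\EX V_m$, we have $\PP(V_m\leq\EX V_m/2)\leq e^{-cm^\gamma}$. The sum of these probabilities over $m>m_0$ tends to zero. With probability tending to one, the minimal loss is therefore at least $c\min\{m_0^{-2s},(m_0/n)^\gamma\}$. This proves the lower bound.

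\smallskip\noindent\emph{The upper bound.} By Bernstein's inequality for binomial variables, with probability tending to one, every dyadic cell of length $2^{-j}\geq400(\log n)/n$ contains at most $2n2^{-j}$ design points. On this event, \eqref{sup} applied on each cell gives $\|h\|_n^2\leq2(r+1)^2\|h\|^2$ for $h\in S_J$. Hence $\|\hat f-f^*\|_n\leq C(\|\hat f-f^*\|+b_J)$. On $\Omega_n$ we have $b_J^2\leq Cn^{-2s/(2s+1)}$, and Corollary \ref{cor:het} applies with $N_n=n/2$. \qed

\subsection{Proof of Theorem \ref{th:every}}

We may assume that $W$ takes its values in the functions of zero integral. If the errors have spectral measure $\sigma^2\mu$, then $\E\|W\varepsilon\|^2=\sigma^2\int\|We_\lambda\|^2\mu(d\lambda)$. The estimators $WY$ therefore show that $\mathcal R\leq\mathcal V$.

For the converse, let $h=(h_1,\dots,h_p)$ be a finite family in $H$ with $\sum_a\|h_a\|_H^2\leq1$. Let $\mu$ be a symmetric probability measure on the circle that dominates half of the uniform law. Put
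\[
G_{h,\mu}(W)=\sum_a\|Wh_a-h_a^\circ\|^2+\sigma^2\int\|We_\lambda\|^2\mu(d\lambda)\,.
\]
Taking $p=1$, and placing masses $1/4$ at $\pm\lambda$, we see that $\inf_W\sup_{h,\mu}G_{h,\mu}(W)\geq\mathcal V/2$.

The functions $G_{h,\mu}$ are convex and continuous for the Hilbert--Schmidt norm. They form a convex set, as one sees by concatenating rescaled families and mixing the measures. They are uniformly bounded at $W=0$, and are at least $\sigma^2\|W\|^2_{\rm HS}/2$. All infima may thus be restricted to a fixed weakly compact ball. The minimax theorem \cite{Fan53} gives
\begin{equation}\label{mm}
\sup_{h,\mu}\inf_WG_{h,\mu}(W)\geq\mathcal V/2\,.
\end{equation}

Fix $h$ and $\mu$. Since $G_{h,\mu}$ depends on $h$ only through $\sum_ah_a\otimes h_a$, we may assume that the $h_a$ are linearly independent. Consider the Gaussian linear model $f^*=\sum_au_ah_a$, with error spectral measure $\sigma^2\mu$. Let $\mathcal I$ be its Fisher information matrix, and let $M=(\int_Ih_a^\circ h_{a'}^\circ)_{a,a'}$. The quantity $G_{h,\mu}(W)$ is the Bayes risk of $WY$ for the prior $u\sim\mathcal N(0,\mathrm{Id})$. The posterior mean is linear, so
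\[
\inf_WG_{h,\mu}(W)=\tr\big(M(\mathcal I+\mathrm{Id})^{-1}\big)\,.
\]

We now localize the prior. Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$, and put
\[
\chi(u)=\Big(2-\Big\|\sum_au_ah_a\Big\|_H\Big)_+\,.
\]
This function is $1$-Lipschitz, bounded by $2$ and compactly supported. Moreover $\int\chi^2\varphi\geq(\int\chi\varphi)^2\geq1$. The prior with density proportional to $\chi^2\varphi$ has, in any unit direction $z$, Fisher information at most
\[
\int\big(2\partial_z\chi(u)-\chi(u)\,z\cdot u\big)^2\varphi(u)\,du\leq16\,.
\]
Under this prior, $f^*=\frac12\sum_au_ah_a$ belongs to $\mathcal B$, and the data carry information $\mathcal I/4$ about $u$. By projection, it suffices to consider estimators such that $\tilde f^\circ=\frac12\sum_a\tilde u_ah_a^\circ$. The matrix van Trees inequality \cite{GL95} bounds $\E[(\tilde u-u)(\tilde u-u)^\top]$ from below by the inverse of the sum of the two information matrices. Hence
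\[
\mathcal R\geq\frac14\tr\big(M(\mathcal I/4+16\,\mathrm{Id})^{-1}\big)\geq\frac1{64}\inf_WG_{h,\mu}(W)\,.
\]
Together with \eqref{mm}, this gives $\mathcal R\geq\mathcal V/128$. \qed

\end{document}
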